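# The Exact Gain of the Lifted Newton Method for Chains of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted Newton method solves $f_N(\cdots f_1(u)\cdots)=0$ by treating the intermediate values as unknowns. Albersmeyer and Diehl expanded one step of this method for scalar chains. We determine the effect of lifting on the whole iteration, for twice continuously differentiable chains with invertible derivatives. The *gain* is the ratio of the nonlifted and lifted root-convergence factors as the starting point approaches the solution. For scalar chains with curvatures of one sign, at least two of them nonzero, the gain lies strictly between $1$ and
$$\Gamma=\prod_{j\ge1}(2^j-1)^{2^{-j}}=2.5747\ldots,$$
and the best gain of such chains of length $N$ is $\Gamma-\Theta(1/N)$. For long scalar chains with evenly small curvatures of arbitrary signs, the gain is asymptotically $\Gamma|S_1|/\max_i|S_i|$, where the $S_i$ are the tail sums of the curvatures. This law extends to Banach spaces under a near-proportionality condition on the curvatures. Without that condition we obtain the exact worst-case rate. Finally, for increasing convex scalar functions on half-lines, with intermediate values initialized by function evaluation, lifting a further variable never increases the error in $u$, from any starting point and at any iteration.

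**Key words.** lifted Newton method, multiple shooting, root-convergence factor, monotone convergence

**AMS subject classifications.** 65H10, 65J15, 65L10, 49M15

## 1. Introduction

Multiple shooting has long been known to need fewer Newton iterations than single shooting on many problems [13]. Albersmeyer and Diehl [2] placed it in a general framework, called lifting, and showed that a lifted iteration can be carried out at nearly the cost of a nonlifted one. Whether lifting pays off is therefore mainly a question of convergence speed.

Their answer [2, Theorem 2] concerns a chain of scalar functions with normalized curvatures $b_1,\dots,b_N$. To leading order, a nonlifted step squares the error and multiplies it by $\sum_i b_i$, while a lifted step follows a triangular quadratic recursion. From this they argue that lifting helps if all $b_i$ have one sign. The theorem describes a single step, however, and after a common initialization the first steps of the two methods in $u$ coincide. It does not say how large the eventual advantage is, which mixed signs still give one, or what happens in higher dimensions.

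Lampel and Sager use local contraction coefficients to construct liftings [9], and they compare multiple shooting strategies numerically [10]. For generalized Gauss–Newton iterations, single and multiple shooting have the same linear rate [3]. Recent analyses prove convergence of a lifted method for the $p$-Laplace equation [5] and give a radius of quadratic convergence for Newton's method on whole trajectories [11]. To our knowledge, none of these works determines the asymptotic advantage of lifted over nonlifted Newton iterations.

In this paper we compute this advantage in the setting of [2, Theorem 2] and show that it is governed by the universal constant $\Gamma$. For scalar curvatures of one sign, $\Gamma$ is the supremum of the gain. For long scalar chains with evenly small curvatures, a common sign is not needed. Apart from borderline cases, lifting wins exactly when
$$\max_i|b_i+\dots+b_N|<\Gamma\,|b_1+\dots+b_N|.$$
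In any dimension we obtain the exact worst-case rates, and we extend the formula for the gain to nearly proportional, nondegenerate curvatures. For increasing convex scalar chains we also prove a comparison that is not local.

Several tools are classical. Root-convergence factors and monotone Newton iterations are treated in [12, Chapters 9 and 13]. Our functional $\Lambda$ is the exponential of the escape rate of a homogeneous map, as used at superattracting fixed points in [7]; see also [1]. The continuous version of our recursion is the leading-order error recursion of quasilinearization [4], and the products defining $\Gamma$ occur in the enumeration of heaps [8, section 5.2.3].

Section 2 sets up the iteration and the notion of rate. Section 3 computes the rates, and section 4 compares them. Section 5 contains the global comparison, section 6 gives examples, and section 7 concludes. The longer estimates are in the appendix.

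## 2. The lifted Newton method for a chain

Let $X$ be a real Banach space and let $F=f_N\circ\dots\circ f_1$ have a zero $u^*$. Put $x_0^*=u^*$ and $x_i^*=f_i(x_{i-1}^*)$, so that $x_N^*=0$. In sections 2–4 we assume that each $f_i$ maps a neighborhood of $x_{i-1}^*$ in $X$ into $X$, is of class $C^2$, and has a boundedly invertible derivative at $x_{i-1}^*$. For $X=\mathbb R$ these are the assumptions of [2, Theorem 2], with $N=m+1$.

The lifted method iterates on $x_0=u$ and the *nodes* $x_1,\dots,x_{N-1}$, with $x_N=0$ fixed, by solving
$$f_i(x_{i-1}^{[k]})+f_i'(x_{i-1}^{[k]})\big(x_{i-1}^{[k+1]}-x_{i-1}^{[k]}\big)=x_i^{[k+1]},\qquad i=N,\dots,1. \tag{2.1}$$
Unless stated otherwise, the nodes are initialized by function evaluation, $x_i^{[0]}=f_i(x_{i-1}^{[0]})$. The nonlifted method is (2.1) for the chain consisting of $F$ alone.

**2.1. Normalized errors.** We use the affine normalization of [2]. Let $A_1=I$ and $A_{i+1}=f_i'(x_{i-1}^*)A_i$, and define
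$$z_i=A_i^{-1}(x_{i-1}-x_{i-1}^*),\qquad g_i(z)=A_{i+1}^{-1}\big(f_i(x_{i-1}^*+A_iz)-x_i^*\big).$$
Then $z_1=u-u^*$, $z_{N+1}=0$, $g_i(0)=0$, and $g_i'(0)=I$. The *curvature* of the $i$th function is the quadratic map $Q_i(z)=\frac12g_i''(0)[z,z]$. For $X=\mathbb R$ we have $Q_i(z)=b_iz^2$, with the constants $b_i$ of [2]. The iteration becomes
$$g_i'(z_i^{[k]})\,z_i^{[k+1]}=z_{i+1}^{[k+1]}+\Big(g_i'(z_i^{[k]})z_i^{[k]}-g_i(z_i^{[k]})\Big). \tag{2.2}$$

We give $X^N$ the maximum norm. For a quadratic map $Q$, we write $\|Q\|$ for the norm of its symmetric bilinear form. We call $Q$ *nondegenerate* if $\mu(Q):=\inf_{\|v\|=1}\|Q(v)\|>0$.

**2.2. Root-convergence factors.** For a sequence $a$ let $R(a)=\limsup_k\|a^{[k]}\|^{2^{-k}}$. Start both methods at $u^*+\varepsilon v$ with $\|v\|=1$, and define their *rates* and the *gain* by
$$r(v)=\limsup_{\varepsilon\downarrow0}\frac{R(u-u^*)}{\varepsilon},\qquad G(v)=\frac{r_{\rm non}(v)}{r_{\rm lift}(v)}.$$
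A gain $G$ thus has the same asymptotic effect as starting $G$ times closer to the solution. Rates always refer to a fixed chain; limits in $N$ are taken afterward.

It does not matter whether we measure $u$ or all variables. Along a convergent iteration, (2.2) gives $\|z_{i+1}^{[k+1]}\|\le C(\|z_i^{[k+1]}\|+\|z_i^{[k]}\|^2)$. Hence $R(z_{i+1})\le R(z_i)$, and $R(z)=R(u-u^*)$.

We will often use the following fact. If nonnegative numbers satisfy $a_{k+1}\le Ca_k^2$ for $k\ge K$, with $C>0$, then $(Ca_k)^{2^{-k}}$ is nonincreasing for $k\ge K$, so $\lim a_k^{2^{-k}}$ exists. Moreover,
$$(c\,a_K)^{2^{-K}}\le\lim_{k\to\infty}a_k^{2^{-k}}\le(Ca_K)^{2^{-K}}, \tag{2.3}$$
where the left inequality requires $a_{k+1}\ge ca_k^2$ for $k\ge K$. In particular, for a bounded quadratic map $P$ with iterates $P^k$, the limit
$$\Lambda(P;w)=\lim_{k\to\infty}\|P^k(w)\|^{2^{-k}}$$
exists. Multiplying $P$ by a real number $t$ multiplies $\Lambda$ by $|t|$.

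**Lemma 1.** *Let $\Psi(y)=P(y)+o(\|y\|^2)$ near the origin of a Banach space, let $y_\varepsilon=\varepsilon w+o(\varepsilon)$, and put $R_\varepsilon=\lim_k\|\Psi^k(y_\varepsilon)\|^{2^{-k}}$. Then $\limsup_{\varepsilon\downarrow0}R_\varepsilon/\varepsilon\le\Lambda(P;w)$. If for some $\mu>0$*
$$\|P(P(y))\|\ge\mu\|P(y)\|^2\quad\text{for all }y, \tag{2.4}$$
*then $R_\varepsilon/\varepsilon\to\Lambda(P;w)$.*

*Proof.* Near the origin $\|\Psi(y)\|\le C\|y\|^2$, so for small $\varepsilon$ the orbit of $y_\varepsilon$ decreases in norm to zero. For fixed $K$ we have $\Psi^K(y_\varepsilon)=\varepsilon^{2^K}(P^K(w)+o(1))$. By (2.3),
$$R_\varepsilon/\varepsilon\le(C\|P^K(w)\|+o(1))^{2^{-K}}.$$
Letting $\varepsilon\to0$ and then $K\to\infty$ proves the first claim.

For the second claim we may assume $P(w)\ne0$. Choose $a\in(0,\mu/2]$ with $\|P(w)\|>a\|w\|^2$, and call $y$ good if $\|P(y)\|\ge a\|y\|^2$. Then $y_\varepsilon$ is good for small $\varepsilon$. For small good $y$ we have $\Psi(y)=P(y)+o(\|P(y)\|)$, and therefore
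$$\|\Psi(y)\|\ge\tfrac a2\|y\|^2,\qquad \|P(\Psi(y))\|\ge(\mu-o(1))\|\Psi(y)\|^2 .$$
Thus the whole orbit is good. Now (2.3) gives $R_\varepsilon/\varepsilon\ge(\frac a2\|P^K(w)\|+o(1))^{2^{-K}}$, and we take the same limits. ∎

## 3. Local convergence analysis

**3.1. The nonlifted method.** The normalized function is
$$g_N\circ\dots\circ g_1(z)=z+\bar Q(z)+o(\|z\|^2),\qquad \bar Q=\sum_iQ_i .$$
Its Newton map is $\bar Q(z)+o(\|z\|^2)$. By Lemma 1, $r_{\rm non}(v)\le\Lambda(\bar Q;v)$, with equality if $\bar Q$ is zero or nondegenerate.

**3.2. The lifted method.** The bracket in (2.2) is $Q_i(z_i^{[k]})+o(\|z_i^{[k]}\|^2)$. Backward substitution yields
$$z^{[k+1]}=P(z^{[k]})+o(\|z^{[k]}\|^2),\qquad P(y)_i=\sum_{j\ge i}Q_j(y_j).$$
The initialization gives $z^{[0]}=\varepsilon\mathbf v+o(\varepsilon)$, where $\mathbf v=(v,\dots,v)$. We write $y^{[k]}=P^k(\mathbf v)$.

Suppose that each $Q_i$ is zero or nondegenerate. To verify (2.4), take $y\neq0$ in the range of $P$, and let $i$ be the largest index with $\|y_i\|=\|y\|$. Then $y_i\ne y_{i+1}$, where $y_{N+1}=0$, and this forces $Q_i\ne0$. Hence
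$$\mu(Q_i)\|y\|^2\le\|Q_i(y_i)\|=\|P(y)_i-P(y)_{i+1}\|\le2\|P(y)\|,$$
which gives (2.4).

For a real vector $b=(b_1,\dots,b_N)$ define
$$p_i^{[0]}=1,\qquad p_i^{[k+1]}=\sum_{j\ge i}b_j\big(p_j^{[k]}\big)^2,\qquad \lambda(b)=\lim_{k\to\infty}\max_i|p_i^{[k]}|^{2^{-k}}, \tag{3.1}$$
and put
$$S_i=\sum_{j\ge i}b_j,\qquad S^*=\max_i|S_i|,\qquad d_k=2^k-1 .$$

**3.3. Worst-case bounds.** Let $\|Q_i\|\le\beta_i$ and $\omega=\sum_i\beta_i$. Induction gives $\|y_i^{[k]}\|\le p_i^{[k]}(\beta)$, so $r_{\rm lift}\le\lambda(\beta)$; likewise $r_{\rm non}\le\omega$. Equality holds in both for $f_i(z)=z+\beta_i\ell(z)^2v$, where $\ell$ is a linear functional with $\ell(v)=\|\ell\|=1$. Indeed, the iterates then stay on the line through $v$ and obey the scalar iteration.

There is also a version without limits. Suppose that $g_i'$ has Lipschitz constant $2\beta_i$ on the ball of radius $\varepsilon$, and that $\omega\varepsilon\le1/3$. If $\|z^{[k]}\|\le\varepsilon$, then (2.2) is uniquely solvable and
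$$(1-2\beta_i\varepsilon)\|z_i^{[k+1]}\|\le\|z_{i+1}^{[k+1]}\|+\beta_i\|z_i^{[k]}\|^2 .$$
Since $\prod_i(1-2\beta_i\varepsilon)\ge1-2\omega\varepsilon$, it follows that
$$\|z_i^{[k+1]}\|\le\frac1{1-2\omega\varepsilon}\sum_{j\ge i}\beta_j\|z_j^{[k]}\|^2\le\varepsilon .$$
An induction on $k$ gives (3.2) below. We have proved the following theorem.

**Theorem 1 (local rates).** *Let the assumptions of section 2 hold, and let $\|v\|=1$.*

(a) *We have $r_{\rm non}(v)\le\Lambda(\bar Q;v)$, with equality if $\bar Q$ is zero or nondegenerate. We have $r_{\rm lift}(v)\le\Lambda(P;\mathbf v)$, with equality if each $Q_i$ is zero or nondegenerate. In these cases the upper limits defining the rates are limits. For every scalar chain,*
$$r_{\rm non}=|S_1|,\qquad r_{\rm lift}=\lambda(b).$$

(b) *Over all chains in $X$ with $\|Q_i\|\le\beta_i$, the maximum of $r_{\rm non}(v)$ is $\omega=\sum_i\beta_i$, and the maximum of $r_{\rm lift}(v)$ is $\lambda(\beta)$.*

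(c) *If $g_i'$ has Lipschitz constant $2\beta_i$ on the ball of radius $\varepsilon\le1/(3\omega)$, then for any initialization with $\|z^{[0]}\|\le\varepsilon$ and all $k$,*
$$\|z_i^{[k]}\|\le\varepsilon\,p_i^{[k]}(\beta)\Big(\frac{\varepsilon}{1-2\omega\varepsilon}\Big)^{d_k}. \tag{3.2}$$

## 4. Comparison of lifted and nonlifted Newton methods

Put $\gamma_0=1$ and $\gamma_{k+1}=\gamma_k^2/d_{k+1}$. The continuous analogue of (3.1), $q_{k+1}(t)=\int_0^tq_k(s)^2\,ds$ with $q_0=1$, has the solution $\gamma_kt^{d_k}$. Since $\gamma_k^{2^{-k}}=\prod_{j\le k}d_j^{-2^{-j}}$ and $\sum_{j>k}j2^{-j}=(k+2)2^{-k}$, we have
$$0\le\log\Gamma+2^{-k}\log\gamma_k\le(k+2)2^{-k}\log2 . \tag{4.1}$$
This is the source of the constant $\Gamma$.

**4.1. Curvatures of one sign.** By homogeneity we may assume $b_i\ge0$ and $S_1=1$. Let $h=\max_ib_i$. We claim that for $k\ge1$
$$\gamma_kS_i^{d_k}\le p_i^{[k]}\le\gamma_k\big(S_i+(k-1)h\big)^{d_k}. \tag{4.2}$$
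For $k=1$ all three terms equal $S_i$. The interval $[S_{j+1},S_j]$ has length $b_j$, and its points satisfy $s\le S_j\le s+h$. If (4.2) holds for $k$, then
$$\gamma_k^2\int_0^{S_i}s^{2d_k}ds\le p_i^{[k+1]}\le\gamma_k^2\int_0^{S_i}(s+kh)^{2d_k}ds,$$
and (4.2) follows for $k+1$.

The largest component of $p^{[k]}$ is the first, and $p_1^{[k+1]}\le(p_1^{[k]})^2$. By (2.3),
$$\lambda(b)\le\big(p_1^{[k]}\big)^{2^{-k}}\qquad\text{for every }k. \tag{4.3}$$
If at least two $b_i$ are nonzero, then $p_1^{[2]}=\sum_jb_jS_j^2<1$, and so $\lambda(b)<1$. Next, (4.1)–(4.3) give
$$0\le\log(\Gamma\lambda(b))\le(k-1)h+(k+2)2^{-k}\log2 .$$
For $k=\lfloor\log_2(1/h)\rfloor+1$, the right-hand side is at most $2h\log_2(4/h)$. The two remaining estimates of the next theorem, those in terms of $N$, are proved in section A.1.

**Theorem 2 (gain for curvatures of one sign).** *Consider a scalar chain whose $b_i$ are all nonnegative or all nonpositive, with at least two of them nonzero. Let $h=\max_i|b_i|/|S_1|$. Then $1<G<\Gamma$, and*
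$$\frac1{160N}\le\log\frac\Gamma G\le2h\log_2\frac4h .$$
*If $b_i$ is proportional to $2i-1$, then $\log(\Gamma/G)\le21/N$. Hence the supremum of the gain over such chains of length $N$ is $\Gamma-\Theta(1/N)$.*

**4.2. Curvatures of both signs.** With a single node, opposite curvatures never give a gain. To see this, scale to $b=(-a,1)$ with $a>0$. Then $p_2^{[k]}=1$ and $p_1^{[k+1]}=1-a(p_1^{[k]})^2$. For $a\le2$ we get $\lambda\ge1\ge|S_1|$. For $a>2$, induction gives $|p_1^{[k]}|\ge1$ and $|p_1^{[k+1]}|\ge(a-1)|p_1^{[k]}|^2$, so again $\lambda\ge|S_1|$.

With many nodes the situation changes. Even if the signs vary, $p_i^{[k+1]}$ is a Riemann sum along the path $0,S_N,\dots,S_1$, and the corresponding integral depends only on the endpoint. Thus $p_i^{[k]}$ is close to $\gamma_kS_i^{d_k}$ for moderate $k$. The difficulty is that this approximation fails for large $k$, where cancellation might lower the rate. Section A.2 rules this out, and sections A.2 and A.3 together prove the following result.

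**Theorem 3 (gain for arbitrary signs).** *Consider a scalar chain with $b\ne0$.*

(a) *If the nonzero $b_i$ change sign $\sigma-1$ times, then $r_{\rm lift}\ge S^*/(64\sigma)$. In particular, $G\le64\sigma$.*

(b) *Fix $L\ge1$. Uniformly over all chains with $|b_i|\le LS^*/N$ for every $i$, as $N\to\infty$,*
$$r_{\rm lift}=(1+o(1))\frac{S^*}{\Gamma},\qquad G=(1+o(1))\,\Gamma\,\frac{|S_1|}{S^*}.$$
*Thus, for each $\eta>0$ and all large $N$, lifting is strictly faster if $S^*\le(\Gamma-\eta)|S_1|$ and strictly slower if $S^*\ge(\Gamma+\eta)|S_1|$.*

No assumption on the pattern of signs is made in (b).

**4.3. Higher dimensions.** By Theorem 1(b), lifting improves the worst-case rate by exactly the factor $\omega/\lambda(\beta)$ in every dimension, and Theorem 2 applies to this factor. For an individual chain there are two further results.

First, a cone can take the place of a common sign. Let $\mathcal K\subset X$ be a closed convex cone, and write $y\preceq y'$ for $y'-y\in\mathcal K$. Suppose that every $g_i''(0)$ maps $\mathcal K\times\mathcal K$ into $\mathcal K$. For $0\preceq y\preceq y'$ we then have
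$$Q_i(y')-Q_i(y)=\tfrac12g_i''(0)[y'-y,\,y'+y]\in\mathcal K .$$
If $Q_i(v)\in\mathcal K$ for all $i$, induction gives $0\preceq y_i^{[k]}\preceq\bar Q^k(v)$ for $k\ge1$. With Theorem 1(a), this proves part (a) below.

Second, the argument for Theorem 3 applies to nearly proportional curvatures. This gives part (b), which is proved in section A.3.

**Theorem 4 (gain in Banach spaces).**

(a) *Let $\mathcal K$ be as above, and suppose that $0\preceq y\preceq y'$ implies $\|y\|\le\|y'\|$. If $\bar Q$ is nondegenerate, then $r_{\rm lift}(v)\le r_{\rm non}(v)$ whenever all $Q_i(v)$ lie in $\mathcal K$.*

(b) *Fix $L\ge1$ and $\mu\in(0,1]$. Suppose that $Q_i=c_i(Q+E_i)$, with real $c_i$ and quadratic maps satisfying*
$$\|Q\|\le1,\qquad\mu(Q)\ge\mu,\qquad\|E_i\|\le\tau .$$
*Form $S_i$, $S^*$, and $\sigma$ from $c\neq0$ in place of $b$, and assume*
$$|c_i|\le\tau S^*,\qquad\sum_i|c_i|\le LS^*,\qquad\sigma\le L/\tau .$$
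*Then, as $\tau\to0$,*
$$r_{\rm lift}(v)=(1+o(1))\frac{S^*}{\Gamma}\Lambda(Q;v).$$
*If also $|S_1|\ge S^*/L$, then $G(v)=(1+o(1))\,\Gamma|S_1|/S^*$. Both statements are uniform in $X$, $N$, $v$, and the chain.*

## 5. Global comparison for convex chains

We now drop the assumption that the starting point is near the solution. Let $I_0,\dots,I_{N-1}$ be open intervals that are unbounded above, and let $I_N=\mathbb R$. Suppose that each $f_i:I_{i-1}\to I_i$ is convex and $C^1$, with $f_i'>0$. The step (2.1) reads
$$x_{i-1}^{[k+1]}=\nu_i(x_{i-1}^{[k]},x_i^{[k+1]}),\qquad \nu_i(a,t)=a+\frac{t-f_i(a)}{f_i'(a)} .$$
The function $\nu_i$ increases in $t$. For $t\ge x_i^*$ it has two more properties.

(i) We have $\nu_i(a,t)\ge x_{i-1}^*$ and $f_i(\nu_i(a,t))\ge t$, because tangents lie below the graph.

(ii) If $a\le a'$ and $t\le f_i(a)$, then $\nu_i(a,t)\le\nu_i(a',t)$. Indeed, $\nu_i(a,t)\le a$, and to the left of $a$ the tangent at $a'$ lies below the tangent at $a$.

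For a set $\mathcal N\subset\{1,\dots,N-1\}$, let $u_{\mathcal N}^{[k]}$ denote the iterates obtained by lifting only the nodes in $\mathcal N$. The empty set gives the nonlifted method.

**Theorem 5 (global monotonicity in the set of nodes).** *Under the assumptions of this section, let $F$ have a zero $u^*\in I_0$. Start at any $u^{[0]}\in I_0$, and initialize the nodes by function evaluation. Then every iteration $u_{\mathcal N}^{[k]}$ is well defined and converges to $u^*$. For $\mathcal N\subset\mathcal N'$,*
$$u^*\le u_{\mathcal N'}^{[k]}\le u_{\mathcal N}^{[k]}\qquad\text{for all }k\ge1 .$$

*Proof.* Merging consecutive functions preserves the assumptions, so we may let $\mathcal N'$ contain all nodes. Denote its iterates by $x^{[k]}$. By (i) and backward induction they are well defined, and for $k\ge1$
$$x_{i-1}^{[k]}\ge x_{i-1}^*,\qquad f_i(x_{i-1}^{[k]})\ge x_i^{[k]} .$$
If $x_i^{[k+1]}\le x_i^{[k]}$, the second inequality gives $x_{i-1}^{[k+1]}\le x_{i-1}^{[k]}$. Starting from $x_N=0$, we see that all components are nonincreasing for $k\ge1$. Their limits solve $f_i(x_{i-1})=x_i$ and hence equal $x^*$.

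Let $\hat x^{[k]}$ be the iterate for $\mathcal N$, with the omitted nodes filled in by function evaluation. Let $\tilde x$ be the result of one fully lifted step from $\hat x^{[k]}$. The residuals at the omitted nodes vanish. By the chain rule, $\tilde x$ therefore agrees with $\hat x^{[k+1]}$ at $u$ and at the nodes in $\mathcal N$. At an omitted node, (i) and forward induction give
$$\tilde x_i\le f_i(\tilde x_{i-1})\le f_i(\hat x_{i-1}^{[k+1]})=\hat x_i^{[k+1]} .$$
Thus $\tilde x\le\hat x^{[k+1]}$.

For $k=0$ we have $x^{[1]}=\tilde x$, so $x^{[1]}\le\hat x^{[1]}$. Suppose $x^{[k]}\le\hat x^{[k]}$ for some $k\ge1$. Since $x_i^{[k+1]}\le f_i(x_{i-1}^{[k]})$, property (ii) and backward induction yield
$$x_{i-1}^{[k+1]}\le\nu_i(\hat x_{i-1}^{[k]},x_i^{[k+1]})\le\nu_i(\hat x_{i-1}^{[k]},\tilde x_i)=\tilde x_{i-1}.$$
Hence $x^{[k+1]}\le\hat x^{[k+1]}$. ∎

The convergence part of this proof is the usual monotone Newton argument [12]. A comparison in the opposite direction is known for least fixed points of positive polynomial systems. There, the auxiliary variables of the quadratic normal form do not accelerate Newton's method [6, section 4.4].

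## 6. Examples

**6.1. The order of the curvatures matters.** Let $N$ be divisible by three. Take $b_i=-1/N$ on the first third of the chain and $b_i=1/N$ elsewhere. Then $S_1=1/3$ and $S^*=2/3$, so Theorem 3 gives $G\to\Gamma/2\approx1.287$. If the negative third comes last instead, then $S_1=S^*=1/3$ and $G\to\Gamma$. Lifting wins in both cases, although the curvatures have opposite signs.

**6.2. Multiple shooting.** Consider $\dot x=a(x)$ on $[0,T]$, with $a\in C^2$ and a prescribed final state $x_T$. Let the $f_i$ be the flow maps on a uniform grid $t_0,\dots,t_N$, with $x_T$ subtracted in $f_N$. Let $\Phi(t)$ be the derivative of the solution $x^*(t)$ with respect to its initial value. The variable $z=\Phi^{-1}(x-x^*)$ satisfies
$$\dot z=\mathcal Q(t)(z)+o(\|z\|^2),\qquad \mathcal Q(t)(z)=\tfrac12\Phi(t)^{-1}a''(x^*(t))[\Phi(t)z,\Phi(t)z].$$
Therefore $Q_i=\int_{t_{i-1}}^{t_i}\mathcal Q(t)\,dt$.

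In the scalar case write $\mathcal Q(t)(z)=b(t)z^2$. If $b\not\equiv0$, Theorem 3 shows that
$$\lim_{N\to\infty}G=\Gamma\,\frac{\big|\int_0^Tb\big|}{\max_t\big|\int_t^Tb\big|}.$$
In any dimension, $\mathcal Q(t)\to\frac12a''(x_T)$ uniformly as $T\to0$. If this quadratic map is nondegenerate, Theorem 4(b) gives $G(v)\to\Gamma$ as $T\to0$ and $N\to\infty$, uniformly in $v$. For such systems this proves the expectation of [2, section 4.3] that lifting favors repeated calls of a function that changes its argument only slightly.

**6.3. Infinite gain in two dimensions.** The bound $\Gamma$ does not hold for arbitrary vector-valued chains, even in the situation of Theorem 4(a). On $\mathbb R^2$ with the maximum norm, take
$$f_1(s,t)=(s,t+s^2),\qquad f_2(s,t)=(s+t^2,t).$$
Then $\bar Q(s,t)=(t^2,s^2)$, so $r_{\rm non}(v)=1$. In the lifted iteration, the second component of $x_1$ vanishes after one step, and $x_1=0$ after two. The first component of $u$ also vanishes after two steps, and $u=0$ after three. Thus $r_{\rm lift}(v)=0$.

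**6.4. Large savings far from the solution.** Let $F(u)=u^n-2$ with $n=2^m$, lifted by $x_i=x_{i-1}^2$ for $i\le m$. The case $n=16$ is the test problem of [2, section 5.2]. The local gain is below $\Gamma$ for every $m$. Now fix a starting point $u_0\in(0,1)$ and a tolerance of at most $1/2$ for the error in $u$.

The nonlifted iterates satisfy $u^{[1]}\ge2u_0^{1-n}/n$ and $u^{[k+1]}\ge(1-1/n)u^{[k]}$. To fall below $2$ after the first step, they need at least
$$(n-1)\big((n-1)\log(1/u_0)-\log n\big)=\Omega(n^2)$$
iterations.

For the lifted method, put $e_i^{[k]}=x_i^{[k]}-x_i^*$, which is nonnegative for $k\ge1$. The first step gives $x_i^{[1]}=u_0^{2^i}+2^iu_0^{2^i-1}\Delta u$, with $0<\Delta u\le2u_0^{1-n}/n$. As $x_i^*\ge1$, we obtain $e_i^{[1]}\le2u_0^{1-n}$. For $k\ge1$ we have $e_m^{[k]}=0$ and
$$e_{i-1}^{[k+1]}=\frac{(e_{i-1}^{[k]})^2+e_i^{[k+1]}}{2x_{i-1}^{[k]}}\le\frac{e_{i-1}^{[k]}+e_i^{[k+1]}}2 .$$
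Induction yields $e_i^{[k]}\le2u_0^{1-n}(3/4)^{k-1}(3/2)^{m-i}$. Hence $O(n)$ lifted iterations suffice. The ratio of the iteration counts is unbounded, although the local gain is bounded.

## 7. Conclusion

We have extended the one-step analysis of Albersmeyer and Diehl to exact rates for the whole iteration. The constant $\Gamma$ is the sharp limit of the gain for scalar curvatures of one sign. It also marks the threshold between gain and loss for long scalar chains with evenly small curvatures. The worst-case rates hold in every dimension, and for increasing convex scalar chains the comparison holds globally.

Our results concern chains only. They do not cover general dependencies between intermediate variables or two-point boundary conditions. We also do not know whether the factor $\sigma$ in Theorem 3(a) can be replaced by an absolute constant.

## Appendix. Proofs of the remaining estimates

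**A.1. Dependence on the number of functions.** We complete the proof of Theorem 2, with $b_i\ge0$ and $S_1=1$. Put $\varphi(s)=S_j$ for $s\in(S_{j+1},S_j]$, and define on $[0,1]$
$$q_0=1,\qquad q_{k+1}(t)=\int_0^tq_k(\varphi(s))^2\,ds .$$
Each $q_k$ is nondecreasing, $q_1(t)=t$, and $q_k(S_i)=p_i^{[k]}$.

*Lower bound.* For $t\in(0,1]$ let
$$H_k(t)=2^{-k}\log\frac{q_k(t)}{\gamma_kt^{d_k}},$$
so that $H_k(1)\to\log(\Gamma\lambda(b))$. Let $U_k$, $k\geq 1$, be independent random variables with densities $d_ks^{d_k-1}$ on $(0,1)$. Since $\varphi(s)\ge s$,
$$q_{k+1}(t)\ge\gamma_{k+1}t^{d_{k+1}}\,\mathbb E\exp\big(2^{k+1}H_k(tU_{k+1})\big).$$
Jensen's inequality gives $H_{k+1}(t)\ge\mathbb EH_k(tU_{k+1})$. As $H_1=0$, all $H_k$ are nonnegative, and
$$H_k(1)\ge\mathbb EH_2(U_3\cdots U_k).$$

The points $S_j$ cut $[1/4,1/2]$ into at most $N$ intervals, with lengths $l_j$ summing to $1/4$. For $t\ge1/2$,
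$$q_2(t)-\frac{t^3}3\ge\frac12\int_{1/4}^{1/2}(\varphi(s)-s)\,ds\ge\frac14\sum_jl_j^2\ge\frac1{64N}.$$
Therefore $H_2(t)\ge\frac14\log(1+\frac3{64N})\ge\frac3{268N}$ for these $t$. Also,
$$\mathbb E\big(-\log(U_3\cdots U_k)\big)\le\sum_{j\ge3}1/d_j\le2/7 .$$
By Markov's inequality, $U_3\cdots U_k\ge1/2$ with probability at least $0.58$. Thus $H_k(1)\ge1/(160N)$ for $k\ge3$, as claimed.

*Upper bound for $b_i=(2i-1)/N^2$.* We may assume $N\ge3$, since $\log\Gamma<1$. Here $\sqrt{1-S_i}=(i-1)/N$. With $\alpha_k=2^{-k/2}/N$ and $\ell_k=2^{k/2}/N$, it follows that
$$\varphi(s)-s\le\frac{2\sqrt{1-s}}N\le\alpha_k+\ell_k(1-s).$$
Let $K\ge1$ be the largest integer with $\ell_K\le1/2$. Starting from $W_1=Y_1=1$, define for $k<K$
$$W_{k+1}=\frac{W_k+\alpha_k}{1-\ell_k},\qquad Y_{k+1}=Y_k^2\Big(1+\frac{\alpha_k}{W_k}\Big)^{2d_k}\frac{W_{k+1}}{d_{k+1}} .$$
Then $W_k\ge1$ and
$$0\le1-\frac{1-\varphi(s)}{W_k}\le\Big(1+\frac{\alpha_k}{W_k}\Big)\Big(1-\frac{1-s}{W_{k+1}}\Big).$$
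Integration and induction give $q_k(t)\le Y_k(1-(1-t)/W_k)^{d_k}$ for $1\le k\le K$. Moreover,
$$\log W_{k+1}\le\sum_{j\le k}(\alpha_j+2\ell_j)\le11\ell_k .$$
Consequently,
$$2^{-K}\log\frac{Y_K}{\gamma_K}\le\sum_{k=1}^{K-1}\big(\alpha_k+2^{-k-1}\log W_{k+1}\big)\le6.5\sum_{k\ge1}\alpha_k\le\frac{16}N .$$
Since $2^{-K/2}<2\sqrt2/N$, we have $(K+2)2^{-K}\log2\le5/N$. Now (4.1) and (4.3) give $\log(\Gamma\lambda(b))\le21/N$. ∎

**A.2. A bound on cancellation.** Let $Q_i=c_i(Q+E_i)$ with $\|Q\|\le1$, $\mu(Q)\ge\mu>0$, and $\|E_i\|\le\mu/4$. Suppose that the nonzero $c_i$ change sign $\sigma-1$ times. Put
$$M_k=\|y^{[k]}\|,\qquad\theta_k=M_k/M_{k-1}^2,\qquad\kappa=\frac{\mu^2}{64\sigma}.$$

**Lemma 2.** *If $M_1>0$, then all $M_k$ are positive and $\theta_{k+1}\ge\kappa\theta_k$ for $k\ge1$. Hence, for every $K\ge1$,*
$$\Lambda(P;\mathbf v)\ge\big(\kappa^2\theta_KM_K\big)^{2^{-K}}. \tag{A.1}$$

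*Proof.* Suppose $M_k>0$, and choose $i$ with $\|y_i^{[k]}\|=M_k$. Let $l>i$ be the first index with $\|y_l^{[k]}-y_i^{[k]}\|>\mu M_k/8$. It exists because $y_{N+1}^{[k]}=0$. From
$$y_i^{[k]}-y_l^{[k]}=\sum_{j=i}^{l-1}Q_j(y_j^{[k-1]})$$
and $\|Q_j\|\le2|c_j|$, we obtain $\sum_{j=i}^{l-1}|c_j|\ge\mu\theta_k/16$. So there is a set $J\subset\{i,\dots,l-1\}$ of consecutive indices on which $c_j$ does not change sign and
$$\sum_{j\in J}|c_j|\ge\frac{\mu\theta_k}{16\sigma}.$$

For $j\in J$, the choice of $l$ gives
$$\|(Q+E_j)(y_j^{[k]})-Q(y_i^{[k]})\|\le2M_k\cdot\frac{\mu M_k}8+\frac\mu4M_k^2=\frac\mu2M_k^2 ,$$
whereas $\|Q(y_i^{[k]})\|\ge\mu M_k^2$. Therefore
$$\Big\|\sum_{j\in J}Q_j(y_j^{[k]})\Big\|\ge\frac\mu2M_k^2\sum_{j\in J}|c_j|\ge\frac{\mu^2\theta_k}{32\sigma}M_k^2 .$$
The sum on the left is a difference of two components of $y^{[k+1]}$, so its norm is at most $2M_{k+1}$. This proves $\theta_{k+1}\ge\kappa\theta_k$.

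Finally,
$$\log\Lambda(P;\mathbf v)=2^{-K}\log M_K+\sum_{j>K}2^{-j}\log\theta_j .$$
Inserting $\theta_j\ge\kappa^{j-K}\theta_K$ gives (A.1). ∎

For a scalar chain, take $Q(z)=z^2$, $c=b$, $E_i=0$, and $\mu=1$. Then $M_1=\theta_1=S^*$, and (A.1) with $K=1$ is Theorem 3(a).

**A.3. Chains with small curvatures.** We prove Theorem 4(b). By homogeneity, assume $S^*=1$. Let $v_k=Q^k(v)$, so that $\mu\|v_k\|^2\le\|v_{k+1}\|\le\|v_k\|^2$. Define
$$\eta_k=\max_i\frac{\|y_i^{[k]}-\gamma_kS_i^{d_k}v_k\|}{\gamma_k\|v_k\|},\qquad\eta_0=0 .$$

*The first iterations.* We have the identity
$$\begin{aligned}y_i^{[k+1]}-\gamma_{k+1}S_i^{d_{k+1}}v_{k+1}={}&\sum_{j\ge i}c_j\big(Q(y_j^{[k]})-Q(\gamma_kS_j^{d_k}v_k)\big)+\sum_{j\ge i}c_jE_j(y_j^{[k]})\\&+\gamma_k^2v_{k+1}\sum_{j\ge i}\int_{S_{j+1}}^{S_j}\big(S_j^{2d_k}-s^{2d_k}\big)\,ds .\end{aligned}$$
Each integral has modulus at most $d_kc_j^2$, because all $|S_j|\le1$. If $\eta_k\le1$, the three terms are bounded by $L\gamma_k^2\|v_k\|^2$ times $3\eta_k$, $4\tau$, and $d_k\tau$, respectively. Hence
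$$\eta_{k+1}\le\frac{L2^{k+1}}\mu\big(3\eta_k+(4+d_k)\tau\big).$$
Put $D_k=(8L/\mu)^k2^{k(k+1)/2}$. Since $4+d_k\le4D_k$, induction shows that $\eta_k\le D_k\tau$ for all $k\le K$, provided $D_K\tau\le1/2$.

Choose $K=\lfloor\sqrt{\log_2(1/\tau)}\rfloor$. Then $\tau\le2^{-K^2}$ and $D_K=2^{K^2/2+O(K)}$, so this condition holds for small $\tau$. Here and below the constants depend only on $L$ and $\mu$. As $S^*=1$, we conclude that
$$\tfrac12\gamma_k\|v_k\|\le M_k\le\tfrac32\gamma_k\|v_k\|\quad(k\le K),\qquad\theta_K\ge\frac{2\mu}{9d_K}. \tag{A.2}$$

*The remaining iterations.* For small $\tau$ we have $M_{k+1}\le2LM_k^2$, and Lemma 2 applies. By (2.3) and (A.1),
$$\big(\kappa^2\theta_KM_K\big)^{2^{-K}}\le\Lambda(P;\mathbf v)\le(2LM_K)^{2^{-K}} .$$
The assumption $\sigma\le L/\tau$ gives $\log(1/\kappa)=O(K^2)$. Also, by (2.3),
$$(\mu\|v_K\|)^{2^{-K}}\le\Lambda(Q;v)\le\|v_K\|^{2^{-K}} .$$
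Combining these bounds with (A.2) and (4.1), we obtain
$$\log\frac{\Gamma\,\Lambda(P;\mathbf v)}{\Lambda(Q;v)}=O(K^22^{-K})\longrightarrow0 .$$
For $\tau<\mu$ each $Q_i$ is zero or nondegenerate. Theorem 1(a) then gives $r_{\rm lift}(v)=\Lambda(P;\mathbf v)$, which proves the formula for the lifted rate.

*The nonlifted rate.* If $|S_1|\ge1/L$, then $\bar Q=S_1(Q+E)$ with $\|E\|\le L^2\tau$. For small $\tau$, both $Q$ and $Q+E$ map each $w$ to a vector whose norm lies between $\frac\mu2\|w\|^2$ and $2\|w\|^2$. By (2.3), for every $k$,
$$\Big|\log\frac{\Lambda(Q+E;v)}{\Lambda(Q;v)}\Big|\le2^{-k}\Big|\log\frac{\|(Q+E)^k(v)\|}{\|v_k\|}\Big|+2^{1-k}\log\frac2\mu .$$
For fixed $k$, the two iterates differ by $O(\tau)$, and $\|v_k\|\ge\mu^{d_k}$. Letting $\tau\to0$ and then $k\to\infty$, and using Theorem 1(a), we find
$$r_{\rm non}(v)=(1+o(1))|S_1|\Lambda(Q;v)$$
uniformly. This completes the proof of Theorem 4(b).

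For Theorem 3(b), take $Q(z)=z^2$, $c=b$, $E_i=0$, and $\tau=L/N$. Then $\sum_i|c_i|\le LS^*$, $\sigma\le N=L/\tau$, and $\Lambda(Q;\pm1)=1$. No lower bound on $|S_1|$ is needed, since $r_{\rm non}=|S_1|$ exactly. ∎

## References

[1] A. V. Aho and N. J. A. Sloane, *Some doubly exponential sequences*, Fibonacci Quart., 11 (1973), pp. 429–437.

[2] J. Albersmeyer and M. Diehl, *The lifted Newton method and its application in optimization*, SIAM J. Optim., 20 (2010), pp. 1655–1684.

[3] K. Baumgärtner, F. Messerer, and M. Diehl, *Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming*, arXiv:2301.04047, 2023.

[4] R. E. Bellman and R. E. Kalaba, *Quasilinearization and Nonlinear Boundary-Value Problems*, American Elsevier, New York, 1965.

[5] G. G. De Diego, F. Garcia, G. Stadler, and K. Wang, *Transform before linearizing: Robust Newton methods for singular p-Laplace and p-Stokes equations*, arXiv:2609.12241, 2026.

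[6] J. Esparza, S. Kiefer, and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput., 39 (2010), pp. 2282–2335; arXiv:1001.0340.

[7] J. H. Hubbard and P. Papadopol, *Superattractive fixed points in $\mathbb C^n$*, Indiana Univ. Math. J., 43 (1994), pp. 321–365.

[8] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed., Addison-Wesley, Reading, MA, 1998.

[9] R. Lampel and S. Sager, *On liftings that improve convergence properties of Newton's method for boundary value optimization problems*, preprint, Optimization Online, optimization-online.org/?p=29392.

[10] R. Lampel and S. Sager, *An adaptive multiple shooting strategy for optimal control*, preprint, Optimization Online, 2026.

[11] Z. Lu et al., *Towards a modern theory of time parallelization for nonlinear ODEs*, arXiv:2612.35749, 2026.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

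[13] M. R. Osborne, *On shooting methods for boundary value problems*, J. Math. Anal. Appl., 27 (1969), pp. 417–433.
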